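\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cbig}{c_{\mathrm{big}}}
\newcommand{\clips}{c_{\mathrm{lips}}}
\newcommand{\cinner}{c_{\mathrm{inner}}}
\newcommand{\dlow}{\delta_{\mathrm{low}}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\title{A short proof of the complexity bound for a \\ safeguarded
  Augmented Lagrangian algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The worst-case behavior of the Augmented Lagrangian algorithm Algencan
was analyzed in [E. G. Birgin and J. M. Mart\'{\i}nez, Complexity and
performance of an Augmented Lagrangian algorithm, arXiv:1907.02401,
2019]. The main theorem there uses a product of two logarithms to
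bound the number of iterations needed to reach an approximate KKT
point or an infeasible point that is approximately stationary for the
infeasibility. A short proof is given here, consisting of one
inequality and a pigeonhole count. It gives a stronger conclusion: the
bound applies to all the iterations of the infinite sequence at which
neither alternative holds, and it is attained. Some constants of the
original statement are also corrected.\\

\noindent
\textbf{Keywords:} Nonlinear programming, Augmented Lagrangians,
worst-case complexity.
\end{abstract}

\section{Introduction}

The method of multipliers of Hestenes~\cite{hestenes},
Powell~\cite{powell}, and Rockafellar~\cite{rocka} replaces a
constrained problem by a sequence of subproblems in which shifted
constraints are penalized. In the safeguarded variant
Algencan~\cite{abms,bmbook}, the multipliers that define the shifts
are kept in a fixed box, and the penalty parameter grows only when a
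residual of feasibility and complementarity fails to contract.

Birgin and Mart\'{\i}nez~\cite[Thm.~3.5]{bm} bounded the number of
iterations that Algencan takes to find an approximate KKT point or to
detect local infeasibility. Their theorem needs neither constraint
qualifications nor bounded penalty parameters. Grapiglia and
Yuan~\cite{gy} studied a different penalty update, starting from a
feasible point. Birgin, De Marchi, and Mehlitz~\cite[\S4]{bdm}
extended the analysis of~\cite{bm} to growing safeguarding sets, in a
formulation without lower-level constraints. De Marchi and
Orban~\cite[Thm.~4.6]{do} obtained a result of the same type for
composite problems. Liu and O'Neill~\cite[Thm.~5.3]{lo} adapted the
argument of~\cite{bm} to equality-constrained composite problems,
under a regularity assumption that excludes the infeasible outcome.

This paper gives a simpler proof of the theorem of Birgin and
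Mart\'{\i}nez. The two underlying principles are theirs: a large
penalty parameter forces one of the two outcomes, and the residual
decreases geometrically while that parameter is constant. Their proof
uses four lemmas. It passes from the Augmented Lagrangian to the
infeasibility through a shifted infeasibility measure, rescaling a
projected gradient twice and perturbing it twice. It treats
complementarity once for small residuals and again for large penalty
parameters. The count is organized by cases on a stopping index and
completed by contradiction.

Here the two gradients are compared directly, by adding the
variational inequalities that define their projections. This device is
classical in the study of projections; see~\cite{cm,gb} for related
comparisons of projected steps of different lengths. No shifted
measure or rescaling property is needed. One chain of inequalities
replaces both complementarity arguments. Finally, the unsuccessful
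iterations are grouped by penalty parameter, so that no stopping index
appears. The proof therefore bounds the total number of such
iterations, and not only the number that precede the first success.

Section~\ref{al} states the algorithm, and Section~\ref{complexity}
contains the whole proof. Section~\ref{constants} deduces the formula
of~\cite{bm} exactly as printed, for a suitable choice of its
constants. It also shows that this choice cannot be arbitrary and that
the new bound is attained. Section~\ref{concl} contains final remarks.\\

\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the
matrix norm it induces. The operations $\min$ and
$(\cdot)_+=\max\{0,\cdot\}$ act componentwise, and $\nabla h$ and
$\nabla g$ are transposed Jacobians. The projection $P$ onto the box
$\Omega=\{x\in\R^n \mid \ell\le x\le u\}$, where $\ell\le u$ belong
to $\R^n$, is used only through its characterization
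\begin{equation} \label{proj}
\langle y-P(y),\, y'-P(y)\rangle\le 0
\quad\mbox{for all } y\in\R^n \mbox{ and } y'\in\Omega.
\end{equation}

\section{Augmented Lagrangian} \label{al}

Given continuously differentiable functions $f:\R^n\to\R$,
$h:\R^n\to\R^m$, and $g:\R^n\to\R^p$, the problem is
\[
\mbox{Minimize } f(x) \mbox{ subject to } h(x)=0,\; g(x)\le 0,\; x\in\Omega.
\]
Its infeasibility measure and its Augmented Lagrangian are
\begin{align*}
\Phi(x)&=\|h(x)\|^2+\|g(x)_+\|^2,\\
L_\rho(x,\lambda,\mu)&=f(x)+\frac{\rho}{2}
\left[\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\right].
\end{align*}
The following method is Algorithm~2.1 of~\cite{bm}.\\

\noindent
\textbf{Algorithm~\ref{al}.1:} Fix $\rho_1>0$, $\gamma>1$,
$\tau\in(0,1)$, tolerances $\varepsilon_k\ge0$, and a box
$Y=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$ with
$\lambda_{\min}<\lambda_{\max}$ and $\mu_{\max}>0$. Choose
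$(\bar\lambda^1,\bar\mu^1)\in Y$ and perform these steps for
$k=1,2,\dots$

\begin{description}
\item[Step 1.] Compute $x^k\in\Omega$ such that
\begin{equation} \label{sub}
\left\|P\left(x^k-\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)\right)-x^k\right\|
\le\varepsilon_k.
\end{equation}

\item[Step 2.] Let $V^k=\min\{-g(x^k),\bar\mu^k/\rho_k\}$ and
$e_k=\max\{\|h(x^k)\|,\|V^k\|\}$. Set $\rho_{k+1}=\rho_k$ if $k=1$ or
\begin{equation} \label{test}
e_k\le\tau e_{k-1},
\end{equation}
and set $\rho_{k+1}=\gamma\rho_k$ otherwise.

\item[Step 3.] Set $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and
$\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$, and choose any
$(\bar\lambda^{k+1},\bar\mu^{k+1})\in Y$.
\end{description}

Differentiating $L_{\rho_k}$ with respect to $x$ gives
\begin{equation} \label{grad}
\nabla L_{\rho_k}(x^k,\bar\lambda^k,\bar\mu^k)
=\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}.
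\end{equation}
The sets $\Omega$ and $Y$ are compact and $|V^k_j|\le|g_j(x^k)|$.
Hence there are positive constants $\cbig$, $c_f$, and $\clips$ such
that, for all $k\ge1$, $x\in\Omega$, and $(\lambda,\mu)\in Y$,
\begin{equation} \label{bounds}
e_k\le\cbig,\qquad \|\nabla f(x)\|\le c_f,\qquad
\|\nabla h(x)\|\|\lambda\|+\|\nabla g(x)\|\|\mu\|\le\clips.
\end{equation}
Any such constants may be used in the next section.

\section{Complexity} \label{complexity}

Let $\delta$, $\dlow$, and $\varepsilon$ be positive tolerances. The
two outcomes considered in~\cite[Thm.~3.5]{bm} are the following.
\begin{enumerate}
\item The point $x^k$ is infeasible and approximately stationary for
$\Phi$:
\begin{equation} \label{infeas}
\|P(x^k-\nabla\Phi(x^k))-x^k\|\le\dlow
\;\mbox{ and }\;
\max\{\|h(x^k)\|_\infty,\|g(x^k)_+\|_\infty\}>\delta.
\end{equation}
\item The point $x^k$ satisfies the approximate KKT conditions
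\begin{gather}
\left\|P\left(x^k-\left(\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}
+\nabla g(x^k)\mu^{k+1}\right)\right)-x^k\right\|\le\varepsilon, \label{kkt1}\\
\max\{\|h(x^k)\|_\infty,\|g(x^k)_+\|_\infty\}\le\delta, \label{kkt2}\\
\mu^{k+1}_j=0 \mbox{ for every } j \mbox{ such that } g_j(x^k)<-\delta. \label{kkt3}
\end{gather}
\end{enumerate}
We call $k$ a \textit{stopping} iteration if one of the outcomes
occurs, and an \textit{exceptional} iteration otherwise. The only
auxiliary result we need is an estimate of the projected gradient
in~(\ref{infeas}).

\begin{lem} \label{lemma}
For all $k\ge1$,
\[
\|P(x^k-\nabla\Phi(x^k))-x^k\|^2\le
\varepsilon_k^2+4(c_f+\clips+\varepsilon_k)^2/\rho_k^2.
\]
\end{lem}

\begin{pro}
Write $x=x^k$ and $t=2/\rho_k$. Let $v$ be the vector~(\ref{grad}) and
let $w=\nabla\Phi(x)=2\nabla h(x)h(x)+2\nabla g(x)g(x)_+$. By Step~3,
$w=t(v-r)$, where
\[
r=\nabla f(x)+\nabla h(x)\bar\lambda^k
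+\nabla g(x)\left[(\bar\mu^k+\rho_kg(x))_+-(\rho_kg(x))_+\right].
\]
The vector in brackets lies between $0$ and $\bar\mu^k$, so
$\|r\|\le c_f+\clips$ by~(\ref{bounds}).

Let $s=x-P(x-v)$, $d=x-P(x-w)$, and $z=t(s-r)$. By~(\ref{proj}),
\[
\langle v-s,\,d-s\rangle\le0
\quad\mbox{and}\quad
\langle d-w,\,d-s\rangle\le0.
\]
Adding $t$ times the first inequality to the second gives
$\langle d-z,d-s\rangle\le0$. Hence
\[
\|s\|^2+\|z\|^2-\|d\|^2=\|d-s-z\|^2-2\langle d-z,\,d-s\rangle\ge0.
\]
This proves the lemma, since $\|s\|\le\varepsilon_k$ by~(\ref{sub})
and $\|z\|\le t(\varepsilon_k+c_f+\clips)$.
\end{pro}

We can now count the exceptional iterations. The hypothesis
of~\cite{bm} is the case $\eta=\min\{\varepsilon,\dlow\}/4$ of the
next theorem.

\begin{teo} \label{main}
Suppose that $\varepsilon_k\le\eta$ for all $k\ge N$, where $N\ge1$ is
an integer, $\eta\le\varepsilon$, and $\eta<\dlow$. Define
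\[
\rho_*=\max\left\{\frac{\mu_{\max}}{\delta},\;
\frac{2(c_f+\clips+\eta)}{\sqrt{\dlow^2-\eta^2}}\right\},
\]
\[
a=\left\lceil\frac{\log(\delta/\cbig)}{\log\tau}\right\rceil_+,\qquad
b=\left\lceil\frac{\log(\rho_*/\rho_1)}{\log\gamma}\right\rceil_+.
\]
Then the infinite sequence generated by Algorithm~\ref{al}.1 has at
most $N+ab$ exceptional iterations. In particular, at most $N+ab$
iterations precede the first one that satisfies either~(\ref{infeas})
or (\ref{kkt1})--(\ref{kkt3}).
\end{teo}

\begin{pro}
We first show that every exceptional $k\ge N$ satisfies
\begin{equation} \label{claim}
e_k>\delta \quad\mbox{and}\quad \rho_k<\rho_*.
\end{equation}
Condition~(\ref{kkt1}) holds by~(\ref{sub}) and~(\ref{grad}), so
(\ref{kkt2}) or (\ref{kkt3}) fails. If~(\ref{kkt2}) fails, then
$e_k>\delta$ because $|V^k_j|\ge g_j(x^k)_+$ for all $j$. Moreover,
since~(\ref{infeas}) fails, Lemma~\ref{lemma} gives
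$\dlow^2<\eta^2+4(c_f+\clips+\eta)^2/\rho_k^2$, whence
$\rho_k<\rho_*$. If~(\ref{kkt3}) fails for an index $j$, then
\[
\delta<-g_j(x^k)<\bar\mu^k_j/\rho_k\le\mu_{\max}/\rho_k,
\]
which gives both $V^k_j>\delta$ and $\rho_k<\rho_*$. This
proves~(\ref{claim}).

Now group the exceptional $k\ge N$ by the value of $\rho_{k+1}$. Since
$\{\rho_k\}$ is nondecreasing, at most one of them has
$\rho_k<\rho_*\le\rho_{k+1}$. For the others, $\rho_{k+1}$ is one of
the $b$ numbers $\rho_1\gamma^i$ with $0\le i<b$. If $k<k'$ belong to
the same group, then~(\ref{test}) holds at iterations $k+1,\dots,k'$,
so $e_{k'}\le\tau e_k$. Thus a group has at most $a$ members, since an
$(a+1)$-th member would have residual at most $\tau^a\cbig\le\delta$.
Including the iterations $k<N$, the total is at most $1+ab+(N-1)$.
\end{pro}

The proof is unchanged if $\Omega$ is any nonempty compact convex set,
or if $e_k$ is defined with sup-norms. As in~\cite[Thm.~3.6]{bm}, a
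bound on the cost of each subproblem now gives a bound on the total
cost.

\begin{teo} \label{evals}
Under the hypotheses of Theorem~\ref{main}, suppose that, for all $k$,
$\varepsilon_k>0$ and Step~1 takes at most
$\cinner\rho_k^{\kappa}\varepsilon_k^{-q}$ inner iterations and
evaluations, where $\cinner,\kappa,q>0$. Then the number of inner
iterations and evaluations up to and including the first stopping
iteration is at most
\[
\cinner\,\max\{\rho_N,\gamma\rho_*\}^{\kappa}\,\varepsilon_{\min}^{-q}\,(N+ab+1),
\]
where $\varepsilon_{\min}=\min\{\varepsilon_k\mid k\le N+ab+1\}$ and
$\rho_N\le\gamma^{N-1}\rho_1$.
\end{teo}

\begin{pro}
The first stopping iteration $K$ satisfies $K\le N+ab+1$. If $K\le N$,
then $\rho_K\le\rho_N$. Otherwise~(\ref{claim}) applies to $K-1$, and
$\rho_K\le\gamma\rho_{K-1}<\gamma\rho_*$. Since $\rho_k\le\rho_K$ for
$k\le K$, summing the costs gives the bound.
\end{pro}

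The bound printed in~\cite[Thm.~3.6]{bm} has the penalty threshold
itself in place of $\max\{\rho_N,\gamma\rho_*\}$. The threshold is not
an upper bound for $\rho_k$, however: the last increase may overshoot
it, and it may be exceeded before iteration $N$.

\section{Constants and examples} \label{constants}

In this section, $\dlow<\delta$ and
$\eta=\min\{\varepsilon,\dlow\}/4$, as in~\cite[Thm.~3.5]{bm}. The
number of iterations stated there is
\begin{equation} \label{printed}
N+\frac{\log(\delta/\cbig)}{\log\tau}\times
\frac{\log(\rho_{\max}/\rho_1)}{\log\gamma},
\qquad
\rho_{\max}=\max\left\{1,\frac{4\clips}{\dlow},
\frac{\mu_{\max}}{\delta},\frac{4c_f}{\dlow}\right\}.
\end{equation}
This formula presupposes $\delta\le\cbig$. For larger $\delta$ its
first factor is negative, while~(\ref{claim}) shows that $N$ is
already a stopping iteration. Since $\eta\le\dlow/4$, we have
\begin{equation} \label{compare}
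\rho_*\le\max\left\{\frac{\mu_{\max}}{\delta},\;
\frac{8(c_f+\clips)+2\dlow}{\sqrt{15}\,\dlow}\right\}.
\end{equation}
Thus $\rho_*<1.55\,\rho_{\max}$ always, and $\rho_*\le\rho_{\max}$
whenever $\min\{c_f,\clips\}+\dlow/4\le0.9\max\{c_f,\clips\}$.

In~\cite{bm}, the constants are upper bounds supplied by existence
lemmas. If they are chosen with some slack, Theorem~\ref{main}
gives~(\ref{printed}) literally, with no rounding.

\begin{cor} \label{literal}
There are constants that satisfy~(\ref{bounds}) and do not depend on
$\delta$, $\dlow$, or $\varepsilon$, for which the index of the first
stopping iteration is at most~(\ref{printed}) whenever the first
factor in~(\ref{printed}) is nonnegative.
\end{cor}

\begin{pro}
Take any $\cbig$, $c_f$, $\clips$ that satisfy~(\ref{bounds}), with
the corresponding $\rho_*$, $a$, $b$. Evaluate~(\ref{printed}) with
$\clips$ and the larger constants
\[
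\cbig'=\cbig/\tau^2,\qquad
c_f'=\gamma\left[c_f+\clips+\mu_{\max}+(1+\rho_1)\cbig'\right].
\]
By hypothesis $\dlow<\delta\le\cbig'$, so~(\ref{compare}) gives
$4c_f'/\dlow\ge\gamma\max\{\rho_*,\rho_1\}$. The second factor
in~(\ref{printed}) is therefore at least $\max\{1,b\}$. If
$\delta\ge\cbig$, then $N$ is a stopping iteration by~(\ref{claim}),
and we are done. Otherwise the first factor is at least $a+1$,
so~(\ref{printed}) is at least $N+ab+1$.
\end{pro}

For arbitrary constants, Theorem~\ref{main} departs
from~\cite[Thm.~3.5]{bm} in three respects. The threshold is $\rho_*$,
the factors are rounded up, and $\cbig$ bounds the residual in the
norm used in~(\ref{test}) instead of the sup-norm. The following
examples show that a correction is needed in each respect. All of them
have $p=0$, $N=1$, $\varepsilon=\mu_{\max}=1$, $\tau=1/2$, and
$\varepsilon_k=\eta=\dlow/4$, and they use the freedom in the choice
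of $\bar\lambda^k$ at Step~3.\\

\noindent
\textbf{Example 1 (threshold).} Let $\Omega=[-10,10]$, $f(x)=x$,
$h(x)=x/4$, $Y=[-4,4]$, $\rho_1=4$, $\delta=2$, and $\dlow=1$. With
$c_f=\clips=1$ we get $\rho_{\max}=\rho_1$, so~(\ref{printed})
equals~$1$, whether or not its factors are rounded. Take
$\bar\lambda^1=\bar\lambda^2=4$. As $\rho_2=\rho_1$, the first two
Augmented Lagrangians have derivative $2+x/4$, and $x^1=x^2=-9$
satisfy~(\ref{sub}). At this point $|h|=9/4>\delta$, and the projected
gradient of $\Phi$ has norm $9/8>\dlow$. Both iterations are therefore
exceptional. The discrepancy comes from a factor~$2$ lost between
formulas (44) and (45) of~\cite{bm}.\\

In the other two examples, $\Omega=[-R,R]^n$, $f=0$, $h(x)=x$,
$\rho_1=\delta=c_f=1$, and $\dlow=1/2$. Any point $x^k\in\Omega$
solves its subproblem exactly if $\bar\lambda^k=-\rho_kx^k$, a choice
that is allowed when this vector belongs to $Y$. Since
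$P(x-\nabla\Phi(x))-x=-2x$, iteration $k$ is exceptional exactly when
$\|x^k\|_\infty>1$.\\

\noindent
\textbf{Example 2 (rounding and sharpness).} Given integers
$\alpha,\beta\ge1$, let $n=1$, $R=\cbig=3\cdot2^{\alpha-2}$,
$\gamma=16R$, and
$\lambda_{\max}=-\lambda_{\min}=\clips=R\gamma^{\beta-1}$. Then
$\rho_*=16(\clips+9/8)/\sqrt{15}$ and
\[
\gamma^{\beta-1}<\rho_*<8\clips=\rho_{\max}<\gamma^\beta,
\]
so $a=\alpha$ and $b=\beta$. For $k\le\alpha\beta+1$, let $x^k$ cycle
through the $\alpha$ values $R,R/2,\dots,3/2$. Test~(\ref{test}) fails
exactly at $k=\alpha+1,2\alpha+1,\dots,\beta\alpha+1$. Hence
$\rho_k\le\gamma^{\beta-1}$ and $-\rho_kx^k\in Y$ for all
$k\le\alpha\beta+1$. These $N+ab$ iterations are all exceptional. Thus
the bound of Theorem~\ref{main} is attained for every pair $a,b\ge1$,
whereas~(\ref{printed}) is strictly smaller than $N+ab$.\\

\noindent
\textbf{Example 3 (norm).} Given an integer $\alpha\ge2$, let
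$n=4^\alpha$, $R=\lambda_{\max}=-\lambda_{\min}=2$, $\clips=2\sqrt n$,
and $\gamma=\rho_{\max}=16\sqrt n$. For $k\le\alpha+1$, let $x^k$ have
$4^{\alpha+1-k}$ components equal to~$2$ and the others equal to~$0$.
The Euclidean residual is halved at each step, so $\rho_k=1$ and
$-\rho_kx^k\in Y$. These $\alpha+1$ iterations are exceptional,
while~(\ref{printed}) equals~$2$ if $\cbig$ is taken to be the
sup-norm bound~$2$.

\section{Conclusions} \label{concl}

The complexity bound for Algencan reduces to property~(\ref{claim}):
once the subproblems are solved accurately enough, an exceptional
iteration has a large residual and a small penalty parameter. The
penalty update allows at most $ab+1$ such iterations, and Example~2
shows that all of them may occur.

Because the count covers the whole sequence, it also yields the known
asymptotic properties of the method~\cite{abms,bmbook} when
$\varepsilon_k\to0$. For any tolerances, all but finitely many
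iterations are then stopping iterations. Along a subsequence with a
feasible limit, (\ref{infeas}) eventually fails, so
(\ref{kkt1})--(\ref{kkt3}) eventually hold for every $\varepsilon$ and
$\delta$. Along a subsequence with an infeasible limit, (\ref{kkt2})
eventually fails if $\delta$ is small. Then~(\ref{infeas}) eventually
holds for every $\dlow$, and the limit is a stationary point of $\Phi$
on $\Omega$.

\begin{thebibliography}{99}

\bibitem{abms} R. Andreani, E. G. Birgin, J. M. Mart\'{\i}nez, and
M. L. Schuverdt, On Augmented Lagrangian methods with general
lower-level constraints, \textit{SIAM Journal on Optimization} 18,
pp. 1286--1309, 2008.

\bibitem{bdm} E. G. Birgin, A. De Marchi, and P. Mehlitz, Elastically
safeguarded augmented Lagrangian methods, arXiv:2607.02697, 2026.

\bibitem{bmbook} E. G. Birgin and J. M. Mart\'{\i}nez,
\textit{Practical Augmented Lagrangian Methods for Constrained
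Optimization}, SIAM, Philadelphia, 2014.

\bibitem{bm} E. G. Birgin and J. M. Mart\'{\i}nez, Complexity and
performance of an Augmented Lagrangian algorithm, arXiv:1907.02401,
2019. Journal version: \textit{Optimization Methods and Software} 35,
pp. 885--920, 2020. All numbering and comments in the present paper
refer to the arXiv version dated July 4, 2019.

\bibitem{cm} P. H. Calamai and J. J. Mor\'e, Projected gradient
methods for linearly constrained problems, \textit{Mathematical
Programming} 39, pp. 93--116, 1987.

\bibitem{do} A. De Marchi and D. Orban, Envelopt: Constrained convex
composite optimization, arXiv:2609.29521, 2026.

\bibitem{gb} E. M. Gafni and D. P. Bertsekas, Two-metric projection
methods for constrained optimization, \textit{SIAM Journal on Control
and Optimization} 22, pp. 936--964, 1984.

\bibitem{gy} G. N. Grapiglia and Y. Yuan, On the complexity of an
Augmented Lagrangian method for nonconvex optimization,
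arXiv:1906.05622, 2019.

\bibitem{hestenes} M. R. Hestenes, Multiplier and gradient methods,
\textit{Journal of Optimization Theory and Applications} 4,
pp. 303--320, 1969.

\bibitem{lo} T. Liu and M. J. O'Neill, An adaptive Augmented
Lagrangian method for deterministic and stochastic nonconvex
optimization, arXiv:2608.27676, 2026.

\bibitem{powell} M. J. D. Powell, A method for nonlinear constraints
in minimization problems, in \textit{Optimization}, R. Fletcher (ed.),
Academic Press, New York, pp. 283--298, 1969.

\bibitem{rocka} R. T. Rockafellar, Augmented Lagrange multiplier
functions and duality in nonconvex programming, \textit{SIAM Journal
on Control} 12, pp. 268--285, 1974.

\end{thebibliography}

\end{document}
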